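\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} \emph{#2}\ }

\title[Controllability in 3D cylinders by weak forces]{Controllability from rest, in projections and in negative norms, for high Reynolds number flows in 3D rectangular cylinders by arbitrarily weak low modes forcing}
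\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Navier--Stokes equations with viscosity $\nu\ge0$, in a periodic rectangular cylinder under Lions boundary conditions, are forced only through nineteen explicit Stokes eigenfunctions. Starting from rest, any fixed finite set of zero-flux modes can be driven exactly to a value $\hat u$ in time $T$ by a force of amplitude of order $(\nu+1/T)|\hat u|$, provided that $|\hat u|$ is large compared with $\nu+1/T$. The remaining modes end up small in $H^{-s}$, for any given $s>1$. This order is optimal, even among forces that act on all the modes. In particular, an arbitrarily weak force steers the fluid from rest close to any zero-flux target in $H^{-s}$, if the viscosity is small enough and the time is long enough.
\end{abstract}

\maketitle

\section{Introduction}

We study an incompressible fluid, initially at rest, in the cylinder
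\[
\Omega=(0,L_1)\times(0,L_2)\times(\R/2L_3\Z),
\]
where $L_1,L_2,L_3>0$ are arbitrary. Its velocity $u$ and pressure $p$ satisfy
\begin{subequations}\label{NS}
\begin{align}
\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p&=\eta,&\diver u&=0,\\
u\cdot\mathbf n|_{\p\Omega}=0,\qquad \curl u\times\mathbf n|_{\p\Omega}&=0,&u(0)&=0.
\end{align}
\end{subequations}
Here $\mathbf n$ is the outward normal, and the control $\eta$ is the only external force. We allow $\nu=0$, which gives the Euler equations. The condition on the vorticity is then not imposed, although our solutions satisfy it.

Let $H$ be the space of square integrable divergence free fields that are tangent to $\p\Omega$ and have zero flux, $\int_\Omega u_3=0$. Its norm is $|\cdot|$. The Stokes operator $A=-\Delta$ is positive on $H$, with first eigenvalue $\underline\lambda$. For $s\in\R$, we write $H^s$ for the space with norm $|u|_s=|A^{s/2}u|$. With the Leray projection $\Pi$ we set
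\[
B(a,b)=\Pi\bigl((a\cdot\nabla)b\bigr),\qquad \BB(a,b)=B(a,b)+B(b,a),
\]
so that the equations become
\begin{equation}\label{evol}
\dot u+\nu Au+B(u,u)=\eta.
\end{equation}

\subsection{Saturating sets and the size of the control}

A finite set of fields is called saturating when its iterated $\BB$-brackets span a dense subspace. Agrachev and Sarychev \cite{AS05,AS06} showed how such a property leads to controllability by finitely many modes. In three dimensions, Shirikyan obtained approximate controllability and exact controllability in projections \cite{Sh06,Sh07}, Nersisyan treated the Euler equations \cite{Ne10}, and Nersesyan gave a proof by linearisation \cite{Ne21}. Under Lions boundary conditions, saturating sets were given for 3D rectangles by Phan and Rodrigues \cite{PR19}, and for the cylinder $\Omega$ by Phan \cite{Ph}, whose paper is our starting point. Recent advances include finitely many localised forces on the torus \cite{BDP} and localised controls with a prescribed direction in smooth domains \cite{HLZZ}.

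It is stressed in \cite{Ph} that the control space does not depend on $\nu$. Agrachev \cite{Ag} explains why this matters: one wants to describe how energy supplied at large scales reaches the other modes in developed turbulence. But the Reynolds number is governed by the size of the force as well as by $\nu$, and in the theorems above the force may be as large as needed. This freedom is essential to the Agrachev--Sarychev method, which produces brackets from strong and rapid oscillations. Rescaling a control for the Euler equations gives an amplitude of order $|\hat u|^2$ for a target $\hat u$, and nothing is gained from a long time or a small viscosity.

We ask what can be achieved when \emph{both the forced modes and a bound on the force are fixed in advance}. In finite dimensions, a recurrent drift and the bracket condition give controllability by arbitrarily small controls \cite{Ju}. No such recurrence is available for \eqref{evol}. The closest result we know is due to Shnirelman \cite{Shn}, who connected planar parallel Euler flows by arbitrarily small forces. Those forces are not confined to a fixed finite-dimensional space. To our knowledge, no earlier theorem controls an arbitrary finite set of modes of \eqref{evol} by a fixed family of forced modes under an arbitrarily small bound on the force.

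\subsection{The main contribution}

We use a space $E$ spanned by nineteen Stokes eigenfunctions. Let $F\subset H$ be spanned by any finite number of eigenfunctions, and let $P_F$ be the orthogonal projection onto $F$. Theorem~\ref{main} shows that
\begin{equation}\label{law}
\inf\Bigl\{\sup_t|\eta(t)|\ \Bigm|\ \eta(t)\in E,\ P_Fu(T)=\hat u\Bigr\}\asymp\Bigl(\nu+\frac1T\Bigr)|\hat u|
\end{equation}
for all $\hat u\in F$ with $|\hat u|\ge C(\nu+1/T)$. The constants depend only on $\Omega$ and $F$. The lower bound is just the energy inequality, and it also holds when every mode is forced. So, in this regime and up to a constant, nineteen actuators are as efficient as infinitely many.

The solutions we construct are smooth. At the price of a larger constant, $u(T)$ is also close to $\hat u$ in $H^{-s}$, for any given $s>1$. This gives approximate controllability in $H^{-s}$ by arbitrarily weak forces when $\nu+1/T$ is small (Corollary~\ref{weak}). We do not claim closeness in $H$: the final state has a small-scale part whose energy is not small.

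The proof rests on the \emph{axial flows} $w(x_1,x_2)e_3$, which exist in the cylinder of \cite{Ph} but not in the rectangle of \cite{PR19}. All of them are steady Euler flows, and a slow transverse flow rearranges them, however fast they are. We first store energy in such a flow. We then plant a tiny three-dimensional perturbation and switch the force off. An instability releases the energy, and its Reynolds stress builds the target.

Several ingredients come from earlier work. The chain from slow rolls to streaks to unstable waves is familiar from Waleffe's self-sustaining process \cite{Wa}. Prescribing a stress with modulated waves is an idea of convex integration \cite{DS}; here the waves must grow by themselves out of a single shear flow. We use long-wave expansions as in \cite{DH}, and Grenier's high-order approximation \cite{Gr}, to construct solutions of the kind found on the unstable manifolds of \cite{LZ}. Selecting brackets by resonant frequencies follows \cite{Li}, and the last step is a Wa\.zewski shooting argument.

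\medskip
Section~\ref{S2} collects standard facts. Section~\ref{S3} states the theorem, reduces it to four lemmas, and proves them. Consequences and limitations are discussed in Section~\ref{S4}.

\section{Preliminaries}\label{S2}

\subsection{Reflections}
Let $\T=\prod_{i=1}^3\R/2L_i\Z$ and $\Gamma=\{\diag(\pm1,\pm1,1)\}$. An element $g\in\Gamma$ acts on fields by $(g\cdot u)(x)=g\,u(gx)$. Reflection identifies $H$ with the $\Gamma$-invariant divergence free fields of zero mean on $\T$. Thus $u_1$ is odd in $x_1$, $u_2$ is odd in $x_2$, and all other dependences on $x_1,x_2$ are even. Smooth invariant fields satisfy the Lions conditions, and finite sums of Stokes eigenfunctions are exactly the trigonometric polynomials in $H$. We work on $\T$ from now on. We write $\theta_i=\pi x_i/L_i$, and $\mathsf Mu$ for the average of $u$ in $x_3$.

\subsection{Energy estimates}
The following estimates are classical; see \cite[Chapter 3]{MB}. For $m\ge3$, $|\alpha|\le m$, and $a,d\in H^m$,
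\begin{equation}\label{comm}
\|[\p^\alpha,a\cdot\nabla]d\|_{L^2}+\|B(a,d)-(a\cdot\nabla)d\|_{H^m}\le C_m|a|_m|d|_m.
\end{equation}
If $u$ solves \eqref{evol} and $u^a$ solves it up to a residual $f$, then $d=u-u^a$ satisfies
\begin{equation}\label{stab}
\tfrac{\mathrm d}{\mathrm dt}\|d\|_{H^m}\le C_m\bigl(\|u^a\|_{C^{m+1}}+\|d\|_{H^m}\bigr)\|d\|_{H^m}+\|f\|_{H^m}.
\end{equation}
A smooth solution persists as long as its $H^3$ norm is bounded. In \eqref{stab} the norms are the usual inhomogeneous ones. The constant $C_m$ is independent of $\nu\ge0$, and can be taken the same on all the dilated tori $N\T$, $N\ge1$. The corresponding linear estimates, for the linearised equation and for advection--diffusion equations, are also uniform in $\nu$.

\subsection{Quasi-compactness}\label{hennion}
We use the following theorem of Hennion \cite{He}. Let $X\subset X_0$ be Banach spaces with compact inclusion, and let $S$ be a bounded operator on $X$ with
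\[
\|S^kx\|_X\le C\varrho^k\|x\|_X+C_k\|x\|_{X_0}\qquad\text{for all }k\ge1.
\]
Then the spectrum of $S$ outside the closed disc of radius $\varrho$ consists of isolated eigenvalues of finite algebraic multiplicity.

\section{Weak controls in the 3D cylinder}\label{S3}

\subsection{The forced modes and the main theorem}
Let $E\subset H$ be spanned by the following eigenfunctions.
\begin{itemize}
\item Eight \emph{axial modes} $\cos j\theta_1\cos l\theta_2\,e_3$, with $0\le j,l\le2$ and $(j,l)\ne(0,0)$.
\item Three \emph{transverse modes} $\curl(\sin j\theta_1\sin l\theta_2\,e_3)$, with $(j,l)=(1,1)$, $(1,2)$, $(2,1)$.
\item The eight real and imaginary parts of $\curl(\sin\theta_1\,e^{im\theta_3}e_2)$ and $\curl(\sin\theta_2\,e^{im\theta_3}e_1)$, with $m=1,2$.
\end{itemize}
By a \emph{control} we mean a smooth, compactly supported function from an open time interval to $E$. When we say that a control \emph{steers} one state to another, we mean in particular that the solution is smooth on the whole interval.

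\begin{theorem}\label{main}
Let $s>1$ and $\e>0$, and let $F\subset H$ be spanned by finitely many Stokes eigenfunctions. There is $C=C(\Omega,F,s,\e)$ with the following property. Let
\[
\nu\ge0,\qquad T>0,\qquad \mu\coloneqq\nu+\frac1T,\qquad \hat u\in F,\qquad |\hat u|\ge C\mu.
\]
Then there is a control $\eta$, supported in $(T-1/\mu,T)$, for which the solution of \eqref{NS} is smooth on $[0,T]$ and
\[
P_Fu(T)=\hat u,\qquad |u(T)-\hat u|_{-s}\le\e|\hat u|,\qquad \sup_t|\eta(t)|\le C\mu|\hat u|.
\]
In particular $\|\eta\|_{L^q(0,T;H)}\le C\mu^{1-1/q}|\hat u|$ for $1\le q\le\infty$. Conversely, if any force $\eta\in L^q(0,T;H)$ has a strong solution of \eqref{NS} with $P_Fu(T)=\hat u$, then
\[
\|\eta\|_{L^q(0,T;H)}\ge(1+1/\underline\lambda)^{-1}\mu^{1-1/q}|\hat u|.
\]
\end{theorem}

\begin{proof}
The energy inequality gives $|u(T)|\le\int_0^Te^{-\nu\underline\lambda(T-t)}|\eta(t)|\,\mathrm dt$. Since $\int_0^Te^{-\nu\underline\lambda t}\,\mathrm dt\le(1+1/\underline\lambda)/\mu$, H\"older's inequality proves the last assertion.

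The construction of $\eta$ relies on four lemmas. Put $Y=\{z\in F\mid|z|\le2\}$. The first lemma says that all the targets in $Y$ are approximately reached by free flows issuing from one shear flow.

\begin{lemma}\label{ancient}
Let $s>1$ and $\e>0$. There are an axial flow $U=\Lambda\cos(n\theta_1)e_3$, constants $\gamma_0,C>0$, and a continuous map $(z,t)\mapsto v^z(t)$ from $Y\times(-\infty,0]$ to $H^6$, such that $U+v^z$ solves the unforced Euler equations and
\[
|v^z(t)|_6\le Ce^{\gamma_0t},\qquad |U+v^z(0)-z|_{-s}\le\e.
\]
\end{lemma}

The second lemma stores the energy, and the third plants the perturbation.

\begin{lemma}\label{streak}
Let $U\in H$ be an axial flow which is a trigonometric polynomial, and let $\delta>0$. There are $c\in(0,1/2]$, $C>0$ and a bounded set $\KK\subset C^\infty$ with the following property. For $0<\mu\le1$ and $0\le\nu\le\mu$, some control on $(0,c/\mu)$ with $|\eta|\le C\mu$ steers $0$ to an axial flow $U'\in\KK$ with $|U'-U|_7\le\delta$.
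\end{lemma}

\begin{lemma}\label{seed}
Let $\mathcal S$ be a compact subset of a finite-dimensional space of trigonometric polynomials $\varphi\in H$ with $\mathsf M\varphi=0$, and let $\e_0,R_0>0$. There are $\tau\in(0,1]$ and an integer $\ell\ge1$ such that every bounded set $\KK\subset C^\infty$ admits a constant $C$ with the following property.

Let $0<\mu\le1/C$ and $0\le\nu\le\mu$, and let $U'\in\KK$ be an axial flow with $|U'|_7\le R_0$. Then there are controls $\eta_\varphi$ on $(0,\tau)$, continuous in $\varphi\in\mathcal S$ and with $|\eta_\varphi|\le C\mu$, which steer $U'$ to states $u_\varphi$ satisfying
\[
|\mathsf Mu_\varphi-U'|_7\le C\mu,\qquad |\mu^{-2\ell}(u_\varphi-\mathsf Mu_\varphi)-\varphi|_4\le\e_0.
\]
\end{lemma}

The fourth lemma uses these controls to follow one of the free flows, although other perturbations of $U$ may grow much faster.

\begin{lemma}\label{shadow}
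Let $U$ and $v^z$ be as in Lemma~\ref{ancient}, and assume that $|P_F(U+v^z(0))-z|\le1/4$ on $Y$. For every $\e>0$ there is $C$ with the following property. Let $0<\mu\le1/C$, $0\le\nu\le\mu$, and $\hat u\in F$ with $|\hat u|=1$. Then some control with $|\eta|\le C\mu$, on an interval of length at most $1/\mu$, steers $0$ to a state $u^*$ such that
\[
P_Fu^*=\hat u,\qquad |u^*-U-v^z(0)|\le\e\quad\text{for some }z\in Y.
\]
\end{lemma}

Replace $u(t)$ by $|\hat u|^{-1}u(t/|\hat u|)$. This divides $\nu$ and $\mu$ by $|\hat u|$ and the force by $|\hat u|^2$. So we may assume that $|\hat u|=1$ and $\nu\le\mu\le1/C$.

Apply Lemmas~\ref{ancient} and~\ref{shadow} with a small $\e'$ in place of $\e$. This is possible because $P_F$ is bounded from $H^{-s}$ to $H$. Since $1/\mu\le T$, we can leave the fluid at rest at first, so that $u(T)=u^*$. As $P_F$ commutes with $A$,
\[
|u^*-\hat u|_{-s}=|(1-P_F)(u^*-z)|_{-s}\le(1+\underline\lambda^{-s/2})\e'\le\e.\qedhere
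\]
\end{proof}

The next two subsections prepare the proofs of the four lemmas.

\subsection{Brackets of the forced modes}
We need two saturation properties, in the spirit of \cite{Ph,PR19}. We prove them directly.

\begin{lemma}\label{axialsat}
Let $\mathcal V$ be a space of functions of $(x_1,x_2)$ which contains the profiles of the eight axial modes and is invariant under $a\cdot\nabla$ for the three transverse modes $a$. Then $\mathcal V$ contains $\cos j\theta_1\cos l\theta_2$ for all $(j,l)\ne(0,0)$.
\end{lemma}

\begin{proof}
The operators $a\cdot\nabla$ annihilate constants and produce functions of zero mean. It therefore suffices to add the constants to $\mathcal V$ and to obtain all polynomials in $X_1=\cos\theta_1$ and $X_2=\cos\theta_2$.

Let $\mathcal V_{j,l}$ be the space of polynomials of degree at most $j$ in $X_1$ and $l$ in $X_2$, so that $\mathcal V_{2,2}\subset\mathcal V$. Put $\psi=\sin\theta_1\sin\theta_2$, and let $\{\cdot,\cdot\}$ be the Poisson bracket in $(\theta_1,\theta_2)$. Our operators are multiples of $\{\psi,\cdot\}$, $\{X_1\psi,\cdot\}$ and $\{X_2\psi,\cdot\}$. We compute
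\begin{align*}
\{\psi,X_1^j\}&=jX_2(X_1^{j-1}-X_1^{j+1}),\\
\{X_2\psi,X_1^j\}&=j(2X_2^2-1)(X_1^{j-1}-X_1^{j+1}),\\
\{X_2\psi,X_1^jX_2^k\}-\{\psi,X_1^jX_2^{k+1}\}&=(1-X_2^2)X_2^k\bigl((j+1)X_1^{j+1}-jX_1^{j-1}\bigr).
\end{align*}
For $l\ge2$, the polynomials $X_2$, $2X_2^2-1$ and $(1-X_2^2)X_2^k$, $0\le k\le l-2$, span all those of degree at most $l$ in $X_2$. Hence, for $j,l\ge2$, the inclusion $\mathcal V_{j,l}\subset\mathcal V$ implies $\mathcal V_{j+1,l}\subset\mathcal V$. By symmetry it also implies $\mathcal V_{j,l+1}\subset\mathcal V$.
\end{proof}

\begin{lemma}\label{wavesat}
Let $\GG$ be a complex space of fields which contains $E$ and is invariant under $\BB(a,\cdot)$ for all $a\in E$. Then $\GG$ contains every trigonometric polynomial $\varphi\in H$ with $\mathsf M\varphi=0$.
\end{lemma}

\begin{proof}
Let $S_{j,m}$ be the planar field in the variables $(x_1,x_3)$ with zero mean and scalar vorticity $\sin j\theta_1\,e^{im\theta_3}$, and let $\varkappa_{j,m}$ be its eigenvalue. Then $S_{0,m}=0$, and $S_{1,0},S_{1,1},S_{1,2}$ lie in the complexification of $E$. For $j,m\ge1$ and $k\in\{0,1\}$, the planar vorticity equation gives
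\[
\BB(S_{j,m},S_{1,k})=c\,(\varkappa_{j,m}^{-1}-\varkappa_{1,k}^{-1})\bigl((jk-m)S_{j+1,m+k}-(jk+m)S_{j-1,m+k}\bigr),
\]
with a constant $c\ne0$. Taking $k=0$, we see that $S_{j,m}\in\GG$ implies $S_{j+1,m}+S_{j-1,m}\in\GG$. So if $S_{1,m}\in\GG$, then $S_{j,m}\in\GG$ for all $j$.

Suppose this holds for some $m\ge2$. Taking $k=j=1$ gives $S_{2,m+1}\in\GG$, and hence $S_{3,m+1}+S_{1,m+1}\in\GG$. Taking $k=1$ and $j=2$ gives $(2-m)S_{3,m+1}-(2+m)S_{1,m+1}\in\GG$. Thus $S_{1,m+1}\in\GG$, and by induction $S_{j,m}\in\GG$ for all $j,m\ge1$.

If $v$ is divergence free and $v_2=0$, then $\BB(\cos\theta_2\,e_3,v)=\cos\theta_2\,\p_3v$. Therefore $\cos^l\theta_2\,S_{j,m}\in\GG$ for all $l\ge0$. The same holds with $x_1$ and $x_2$ exchanged. A divergence free field proportional to $e^{im\theta_3}$ is determined by its first two components, and the two families just obtained allow us to prescribe these components independently. Negative $m$ are treated in the same way.
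\end{proof}

\subsection{Two lemmas on the linearised Euler operator}
Let $U=w(x_1)e_3\in H$ be smooth, and put $\LL=-\BB(U,\cdot)$. A direct computation gives
\begin{gather}
\LL d=-w\p_3d-w'd_1e_3-\nabla p,\qquad \Delta p=-2w'\p_3d_1,\label{lin1}\\
\Delta(\LL d)_1=-w\p_3\Delta d_1+w''\p_3d_1.\label{lin2}
\end{gather}
In particular $\LL$ generates a strongly continuous group on each $H^m$, $m\ge0$. For $J,M\ge1$ and $m\ge2$ we define an equivalent Hilbert norm on $H^m$ by
\[
\|d\|_m^2=[d]_m^2+M[\Delta d_1]_{m-2}^2,\qquad [f]_m^2=\sum_{|\alpha|=m}J^{2\alpha_3}\|\p^\alpha f\|_{L^2}^2.
\]
Its scalar product is $(\cdot,\cdot)_m$.

\begin{lemma}\label{split}
\textup{(i)} For $m\ge2$ and $\kappa>0$ there are $J,M,C$ such that
\[
(\LL d,d)_m\le(\kappa\|d\|_m+C|d|)\|d\|_m\qquad\text{for all }d\in H^{m+1}.
\]
\textup{(ii)} For every $\gamma_0>0$ there are $0<\gamma_-<\gamma<\gamma_+<\gamma_0$ and a finite rank projection $P_+$ in $H^2$, which commutes with $e^{t\LL}$ and vanishes on fields independent of $x_3$. There are a Euclidean norm $|\cdot|_+$ on $X_+=P_+H^2$ and an equivalent norm $|\cdot|_-$ on $X_-=\ker P_+$ such that
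\[
(\LL d,d)_+\ge\gamma_+|d|_+^2\ \text{ on }X_+,\qquad |e^{t\LL}d|_-\le e^{\gamma_-t}|d|_-\ \text{ on }X_-,\quad t\ge0.
\]
\end{lemma}

\begin{proof}
The operator $w\p_3$ is skew-symmetric in $L^2$. The only term of order $|\alpha|$ in $[\p^\alpha,w\p_3]$ is $\alpha_1w'\p^{\alpha-e_1+e_3}$. By the choice of weights, these terms contribute at most $CJ^{-1}\|d\|_m^2$ to $(\LL d,d)_m$, with $C$ independent of $J$ and $M$.

By \eqref{lin1}, $[w'd_1e_3+\nabla p]_m\le C_J[\Delta d_1]_{m-2}\le C_JM^{-1/2}\|d\|_m$. All other terms coming from \eqref{lin1} and \eqref{lin2} are of lower order. Hence
\[
(\LL d,d)_m\le(CJ^{-1}+C_JM^{-1/2})\|d\|_m^2+C_{J,M}|d|_{m-1}\|d\|_m.
\]
We choose $J$, then $M$, and interpolate the last term. This proves (i).

It follows that $\|e^{t\LL}d\|_2\le e^{\kappa t}\|d\|_2+C_t|d|$ for $t\ge0$. Since $\kappa$ is arbitrary, Section~\ref{hennion} shows that the spectrum of $e^{\LL}$ in $H^2$, outside the unit disc, consists of isolated eigenvalues of finite multiplicity. Choose $\gamma_\pm$ so that there is no spectrum of modulus in $[e^{\gamma_-},e^{\gamma_+}]$, and let $P_+$ be the Riesz projection for the outer part. The norm $|\cdot|_+$ exists by linear algebra, and we take $|d|_-=\sup_{t\ge0}e^{-\gamma_-t}|e^{t\LL}d|_2$.

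If $d$ is independent of $x_3$, then $e^{t\LL}d=d-tw'd_1e_3$. This grows at most linearly, so $P_+d=0$.
\end{proof}

We now turn to a particular shear flow, written in a variable $y\in\R^3$:
\[
V=We_3,\qquad W=\cos y_1.
\]
A \emph{wave} with Bloch vector $p\in\R^3$ is a field $e^{ip\cdot y}b(y_1)$, where $b$ is $2\pi$-periodic. We write $\av\cdot$ for the mean in $y_1$, and $\Pi_p$ for the operator that projects the $j$th Fourier coefficient of $b$ orthogonally onto $(p+je_1)^\perp$. On divergence free waves, $-\BB(V,\cdot)$ acts as
\begin{equation}\label{fibre}
L(p)b=-\Pi_p\Bigl(ip_3Wb+\bigl(W'b_1-\av{W'b_1-iWp\cdot b}\bigr)e_3\Bigr),
\end{equation}
because the mean subtracted here vanishes for such waves. We use \eqref{fibre} to define $L(p)$ on all of $H^k(\R/2\pi\Z;\mathbb C^3)$, $k\ge0$. It is a bounded operator whose range consists of divergence free waves. It has two further properties.
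\begin{itemize}
\item[(a)] $L(p)$ is norm continuous at every $p\notin\Z e_1$. It is also norm continuous at $p=0$, since the mean of the argument of $\Pi_p$ is $O(|p|)\|b\|_{L^2}$. Moreover $L(0)b=-(W'b_1-\av{W'b_1})e_3$, so $L(0)^2=0$.
\item[(b)] The operator $\Pi_p-\diag(0,1,1)$ gains one derivative. Hence so does the difference between $L(p)$ and multiplication by a smooth triangular matrix with imaginary diagonal. By Fredholm theory, the spectrum of $L(p)$ in $\{\re\sigma>0\}$ is discrete, consists of eigenvalues with smooth eigenfunctions, and is independent of $k$.
\end{itemize}
If $L(p)b=\sigma b$ with $\sigma>0$, we define the \emph{stress} of $b$ as the real symmetric matrix
\begin{equation}\label{stress}
R=2\re\av{b\otimes\bar b}+e_3\otimes h+h\otimes e_3,\qquad h=\sigma^{-1}\av{W'\re(0,b_1\bar b_2,b_1\bar b_3)}.
\end{equation}

\begin{lemma}\label{modes}
There are eigenfunctions $L(p^j)b^j=\sigma_jb^j$, $j=1,2$, with
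\[
\sigma_j>0,\qquad 0<p_1^j<\tfrac12,\qquad p_2^j>0,\qquad p^1_3>p^2_3>0,
\]
whose stresses $R^1,R^2$ are traceless, have linearly independent diagonals, and satisfy $R^1_{13}\ne0$ and $R^2_{23}\ne0$.
\end{lemma}

\begin{proof}
Put $G=(W-i/2)^2$, so that $\av G=1/4$. Differentiating the identity $\av{(W-it)^{-1}}=i(1+t^2)^{-1/2}$ at $t=1/2$ gives
\[
m_0\coloneqq\av{1/G}=-4\cdot5^{-3/2}.
\]
For small $K>0$ consider the periodic system
\begin{equation}\label{ray}
\xi'=KQ/G,\qquad Q'=KG\xi.
\end{equation}
Its monodromy matrix has determinant one. Its trace is real, because $\bar G(y_1)=G(y_1+\pi)$, and by Picard iteration the trace equals $2+\pi^2m_0K^2+O(K^3)$. So the multipliers are $e^{\pm2\pi ip_1}$, where $p_1=\frac12|m_0|^{1/2}K+O(K^2)$ is real.

Take a solution with multiplier $e^{2\pi ip_1}$. Integrating the first equation over a period gives
\[
ip_1\xi(0)=Km_0Q(0)+O(K^2)\bigl(|\xi(0)|+|Q(0)|\bigr).
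\]
We can therefore normalise $\xi(0)=1$, and then on $[0,2\pi]$
\begin{equation}\label{xi}
\xi=1+O(K),\qquad \xi'=\frac{ip_1}{m_0G}+O(K^2).
\end{equation}
For $0\le\vartheta<\pi/2$ set $p=(p_1,K\sin\vartheta,K\cos\vartheta)$, $\sigma=p_3/2$, and
\[
b=e^{-ip_1y_1}\begin{pmatrix}iK(W-i/2)\xi\\-\sin\vartheta\,(W-i/2)\xi'\\-\cos\vartheta\,(W-i/2)\xi'-W'\xi/\cos\vartheta\end{pmatrix},\qquad P=e^{-ip_1y_1}\cos\vartheta\,G\xi'.
\]
Using \eqref{ray}, one checks that $b_1'+ip\cdot b=0$ and
\begin{equation}\label{eig}
(\sigma+ip_3W)b+W'b_1e_3+P'e_1+iPp=0.
\end{equation}
Thus $L(p)b=\sigma b$. Its stress $R$ depends continuously on $\vartheta$.

Multiplying \eqref{eig} by $\bar b$ and averaging the real part gives $h_3=-\av{|b|^2}$. So $R$ is traceless. Also $R_{11}=C_1$ and $R_{22}=C_2\sin^2\vartheta$, with $C_1,C_2>0$ independent of $\vartheta$. Hence different angles give linearly independent diagonals.

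Let $\vartheta=\pi/4$, $e=(0,-1,1)$ and $\beta=b\cdot e$. Then \eqref{eig} gives $(\sigma+ip_3W)\beta+W'b_1=0$, so $h\cdot e=-\av{|\beta|^2}$ and $e\cdot Re=0$. Therefore $2R_{23}=R_{22}+R_{33}=-R_{11}\ne0$.

Let $\vartheta=0$ and $\phi=(W-i/2)\xi$. Then $e^{ip_1y_1}b=(iK\phi,0,-\phi')$, so $R_{13}=-2K\im\av{\bar\phi\phi'}$. An integration by parts and \eqref{xi} give
\[
\im\av{\bar\phi\phi'}=\im\av{(G+\tfrac12)\bar\xi\xi'}=p_1\Bigl(\frac1{m_0}+\frac12\Bigr)+O(K^2).
\]
We fix $K$ so small that this is not zero and $0<p_1<1/2$. We then take a small positive angle for $j=1$, and the angle $\pi/4$ for $j=2$.
\end{proof}

\subsection{Proofs of Lemmas \ref{ancient}--\ref{shadow}}

\subsubsection{Proof of Lemma \ref{ancient}}
We modulate the two waves of Lemma~\ref{modes} slowly, and complete them to an exact solution. There are four steps.

\step1{Choosing the amplitudes.}
By parity and the zero mean of $z_3$, each $z\in F$ can be written as
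\[
z=(\p_1D_1,\ \p_2D_2,\ \p_3D_3+\p_1a_1+\p_2a_2),
\]
with real trigonometric polynomials depending linearly on $z$. The $D_i$ are even in $x_1$ and $x_2$. The function $a_i$ is independent of $x_3$, odd in $x_i$, and even in the other variable. Since $\Pi$ annihilates gradients, $z=\Pi\diver\Sigma_z$, where $\Sigma_z$ is the traceless part of
\[
\diag(D_1,D_2,D_3)+\sum_{i=1,2}a_i(e_i\otimes e_3+e_3\otimes e_i).
\]

Consider $\sum_{g\in\Gamma}\rho(gx)\,gRg$ for a scalar function $\rho$ and a symmetric matrix $R$. If $\rho$ has the parity of the $D_i$, this is $4\rho$ times the diagonal part of $R$. If $\rho$ has the parity of $a_i$, it is $4\rho R_{i3}(e_i\otimes e_3+e_3\otimes e_i)$. So Lemma~\ref{modes} provides real trigonometric polynomials $\rho_1,\rho_2$, linear in $z$, with
\[
\sum_{j=1,2}\sum_{g\in\Gamma}\rho_j(gx)\,gR^jg=-\Sigma_z.
\]
Adding a constant to $\rho_j$ does not change the divergence of this sum. Choose $C_0$ so that $C_0+\rho_j\ge1$ for all $z\in Y$, and let $f_j$ be a Fourier partial sum, of fixed high order, of $(2\sigma_j(C_0+\rho_j))^{1/2}$. Then $f_j$ is real and continuous in $z$, and
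\begin{equation}\label{Sigma}
\Sigma\coloneqq\sum_{j,g}\frac{f_j(gx)^2}{2\sigma_j}\,gR^jg\quad\text{satisfies}\quad|\Pi\diver\Sigma+z|_{-s}\le\frac\e2\quad\text{for }z\in Y.
\end{equation}

\step2{An expansion in the amplitude.}
Let $n$ be a large integer, $N=n\pi/L_1$, and $y=Nx\in N\T$. The dual lattice of $N\T$ contains $e_1$, and its mesh tends to zero as $n\to\infty$.

Let $\PP$ be the countable group generated by $e_1$ and the vectors $gp^j$. By (b), we can choose $0<\gamma_1<\min\sigma_j$ so that no line $\{\re\sigma=m\gamma_1\}$, with $m\ge1$ an integer, meets the spectrum of any $L(p)$, $p\in\PP$.

A \emph{packet of order $m$} will be a field on $(-\infty,0]\times N\T$, depending on $n$ and continuously on $z$, which is a sum of a fixed number of waves $e^{iq\cdot y}b(t,y_1)$ of the following kind.
\begin{itemize}
\item Each $q$ lies in the dual lattice, is independent of $z$, and converges to a point of $\PP$ as $n\to\infty$.
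\item For each $k$, the norm $\sup_{t\le0}e^{-m\gamma_1t}\|b(t)\|_{H^k}$ is bounded, uniformly in $z\in Y$ and in large $n$.
\end{itemize}
After shifting $q$ by a multiple of $e_1$, its limit is either $0$ or outside $\Z e_1$. By (a), $L(q)$ then converges in norm. The image under $B$ of packets of orders $m$ and $m'$ is a packet of order $m+m'$.

If $f$ is a divergence free packet of order $m$, then $\dot v+\BB(V,v)=f$ has a solution which is a divergence free packet of order $m$. Indeed, for each wave $e^{iq\cdot y}\tilde b$ of $f$ we take
\begin{equation}\label{LP}
b(t)=\int_{-\infty}^te^{(t-t')L(q)}Q_-\tilde b(t')\,\mathrm dt'-\int_t^0e^{(t-t')L(q)}Q_+\tilde b(t')\,\mathrm dt'.
\end{equation}
Here $Q_-$ and $Q_+$ are the Riesz projections of $L(q)$ for $\re\sigma<m\gamma_1$ and $\re\sigma>m\gamma_1$. The bounds are uniform in large $n$, because $e^{tL(q)}Q_\pm$ are given by integrals over fixed contours on which the resolvents converge.

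Write $f_j=\sum_k\hat f_j(k)e^{ik\cdot x}$. Choose points $p^{j,n}\to p^j$ of the dual lattice, and let $q=p^{j,n}+k/N$. Let $Q^j(q)$ be the Riesz projection of $L(q)$ for a small fixed disc about $\sigma_j$, and put $b^{j,k}(t)=e^{tL(q)}Q^j(q)b^j$. This defines a divergence free wave, and $b^{j,k}\to e^{\sigma_jt}b^j$ in the norms of order one. Thus
\[
v_1=\sum_{g\in\Gamma}g\cdot\Bigl(2\re\sum_{j,k}\hat f_j(k)\,e^{i(p^{j,n}+k/N)\cdot y}\,b^{j,k}\Bigr)
\]
is a packet of order one which solves $\dot v_1+\BB(V,v_1)=0$. For $m\ge2$ we successively find packets $v_m$ of order $m$ with
\[
\dot v_m+\BB(V,v_m)=-\sum_{0<l<m}B(v_l,v_{m-l}).
\]
At each stage we replace $v_m$ by the real part of its average over $\Gamma$. The mean of $v_m$ is constant in time and tends to zero as $t\to-\infty$, so it vanishes.

\step3{Exact solutions.}
Fix $\delta>0$ with $1+2\delta<s$, and put
\[
r=N^{-\delta},\qquad v^a=\sum_{m<M}r^mv_m.
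\]
For every fixed $M$, we have $\|V+v^a\|_{C^8}\le\|V\|_{C^8}+1$ when $n$ is large. The residual of $V+v^a$ in the Euler equations is $O(N^{3/2}r^Me^{M\gamma_1t})$ in $H^7(N\T)$. Choose $M$ so large that $N^{3/2}r^M\le r^3$, and that $M\gamma_1$ exceeds both $C_7(\|V\|_{C^8}+2)$ and $\|\nabla V\|_{L^\infty}+1$.

For $t_0<0$, let $V+v^a+d$ be the Euler solution with $d(t_0)=0$. For large $n$, \eqref{stab} shows that it exists on $[t_0,0]$ and that
\[
\|d(t)\|_{H^7(N\T)}\le Cr^3e^{M\gamma_1t},
\]
uniformly in $n$, $z$ and $t_0$.

Two such solutions, started at $t_0'<t_0$, differ by $O(e^{M\gamma_1t_0})$ at time $t_0$. The $L^2$ norm of their difference then grows at a rate at most $\|\nabla V\|_{L^\infty}+1$. So they converge as $t_0\to-\infty$ in $L^2$, and by interpolation in $H^6$, locally uniformly in $(z,t)$. The limit $V+v$ is a $\Gamma$-invariant Euler solution of zero mean, and $v-v^a$ obeys the same bound as $d$.

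With $\Lambda=N/r^2$ we now set
\[
U(x)=\Lambda V(Nx)=\Lambda\cos(n\theta_1)e_3,\qquad v^z(t,x)=\Lambda v(\Lambda Nt,Nx).
\]
For each large $n$ these fields have the required continuity and decay, and $U+v^z$ solves the Euler equations. It remains to compute $v^z(0)$.

\step4{The large scales at the final time.}
Integrating the Euler equations in time gives
\[
v(0)=-\Pi\diver_y\int_{-\infty}^0\mathcal T\,\mathrm dt,\qquad \mathcal T=V\otimes v+v\otimes V+v\otimes v.
\]
Up to a uniform error $O(r^3e^{\gamma_1t})$, the tensor $\mathcal T$ equals
\[
r(V\otimes v_1+v_1\otimes V)+r^2(v_1\otimes v_1+V\otimes v_2+v_2\otimes V).
\]

The limiting Bloch vectors in $v_1$ are the sixteen vectors $\pm gp^j$. By Lemma~\ref{modes}, none of them lies in $\Z e_1$, and the sum of two of them lies in $\Z e_1$ only when they are opposite. Let $P_<$ be the projection onto the frequencies in $y$ of length at most a small fixed $c_0$. For large $n$, it removes $V$ and the terms of order $r$. At order $r^2$, it keeps only the means $\av\cdot$ of the terms produced by opposite Bloch vectors.

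Consider the pair $\pm p^j$, and drop the index $j$. Its contribution to $v_1\otimes v_1$ is
\[
f(x)^2e^{2\sigma t}\,2\re(b\otimes\bar b)+o(1)e^{2\gamma_1t}.
\]
The corresponding Bloch vectors $q$ tend to zero. For these, $Q_+=0$ in \eqref{LP} and the solution of order two is unique, so the symmetrisation in Step 2 does not alter it. The source terms have mean $O(|q|)$, because they are divergences. Hence the source equals
\[
-2f(x)^2e^{2\sigma t}\,\p_{y_1}\re(0,b_1\bar b_2,b_1\bar b_3)+o(1)e^{2\gamma_1t}.
\]
By (a), $L(0)$ annihilates the leading profile. The contribution of the pair to $v_2$ is therefore
\[
f(x)^2e^{2\sigma t}c(y_1)+o(1)e^{2\gamma_1t},\qquad c=-\sigma^{-1}\p_{y_1}\re(0,b_1\bar b_2,b_1\bar b_3).
\]
The mean $\av{Wc}$ is the vector $h$ in \eqref{stress}. The other pairs are reflections of these. We conclude that
\[
P_<\int_{-\infty}^0\mathcal T\,\mathrm dt=r^2(\Sigma+o(1))
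\]
in $L^2(\T)$, in the variable $x$, uniformly in $z$.

Since $\diver_y=N^{-1}\diver_x$ and $\Lambda r^2=N$, the field $P_<(U+v^z(0))$ tends to $-\Pi\diver\Sigma$ in $H^{-1}$. On the other hand,
\[
|(1-P_<)(U+v^z(0))|_{-s}\le C\Lambda N^{-s}=CN^{1+2\delta-s}\longrightarrow0.
\]
In view of \eqref{Sigma}, it suffices to fix a large $n$.\qed

\subsubsection{Proof of Lemma \ref{streak}}
Write $U=we_3$. Let $\mathcal R$ be the span of the functions $f\circ\Phi$, where $fe_3$ is an axial mode and $\Phi$ belongs to the group generated by the flows of the three transverse modes. The closure of $\mathcal R$ in $C^\infty$ is invariant under these flows, hence under their generators. By Lemma~\ref{axialsat}, there is $\tilde w\in\mathcal R$ with $|(\tilde w-w)e_3|_7\le\delta/2$.

We can add a multiple of $f\circ\Phi$ to any function in three moves: compose with $\Phi^{-1}$, add that multiple of $f$, and compose with $\Phi$. Hence there are controls $a$ and $f e_3$ on $(0,1)$ such that the solution of
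\[
\p_tw^\kappa+a\cdot\nabla w^\kappa=\kappa\Delta w^\kappa+f,\qquad w^\kappa(0)=0,
\]
satisfies $w^0(1)=\tilde w$. At each time, $a$ is a multiple of a single transverse mode, and $fe_3$ is a combination of axial modes. A transverse mode is a steady Euler flow, so $B(a,a)=0$. The solutions $w^\kappa$ are bounded in $C^\infty$ for $0\le\kappa\le1$, and $w^\kappa-w^0=O(\kappa)$ in $C^\infty$.

Put $\tau=c/\mu$ and $\kappa=\nu\tau\le c$. Then
\[
u(t)=\bigl(\tau^{-1}a+w^\kappa e_3\bigr)(t/\tau),\qquad \eta(t)=\bigl(\tau^{-2}(\dot a+\kappa Aa)+\tau^{-1}fe_3\bigr)(t/\tau)
\]
solve \eqref{evol}. For a small fixed $c$, the final state $U'=w^\kappa(1)e_3$ has the required properties, and $|\eta|\le C\mu$.\qed

\subsubsection{Proof of Lemma \ref{seed}}
The desired perturbation is far smaller than the force that creates it. So all the larger effects that depend on $x_3$ must disappear by the final time. We arrange for them to be non-resonant.

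\step1{Words and their outputs.}
A \emph{letter} is an element of the complexification of $E$ which depends on $x_3$ through a single factor $e^{ik\theta_3}$. A \emph{word} is a list of letters $a_1,\dots,a_m$ with real frequencies $\omega_1,\dots,\omega_m$. We require that the frequencies sum to zero, and that $\omega_I=\sum_{j\in I}\omega_j\ne0$ for every nonempty proper subset $I$. Define
\[
n_{\{j\}}=a_j,\qquad n_I=-\sum_{\emptyset\ne I'\subsetneq I}B\Bigl(\frac{n_{I'}}{i\omega_{I'}},\frac{n_{I\setminus I'}}{i\omega_{I\setminus I'}}\Bigr)\quad\text{for }|I|\ge2.
\]
The \emph{output} of the word is $n=n_{\{1,\dots,m\}}$. For fixed letters, it lies in a fixed finite-dimensional space and is continuous in the frequencies.

Every letter is an output. Given a word with output $n$, append a letter $a$ with a small frequency $t\ne0$, and replace $\omega_1$ by $\omega_1-t$. The only partial sums that tend to zero with $t$ are those of the new letter and of its complement. So the new output is
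\[
-t^{-2}\BB(a,n)+O(|t|^{-1}).
\]
Thus the span of all outputs is invariant under $\BB(a,\cdot)$. By Lemma~\ref{wavesat}, there are finitely many words, indexed by $q$, with lengths $m_q$ and outputs $n_q$, such that
\[
\varphi=2\re\sum_qc_q(\varphi)n_q\qquad\text{for }\varphi\in\mathcal S,
\]
where the coefficients $c_q$ are real-linear in $\varphi$.

For fixed letters, the outputs for any dense set of frequencies have the same span as all the outputs. Multiplying all the frequencies of a word by a constant only rescales its output. By avoiding countably many linear relations, we may therefore assume the following.
\begin{equation}\label{generic}
\parbox{0.85\textwidth}{An integer combination of the frequencies of all our letters vanishes only if its coefficients are constant on each word.}
\end{equation}

\step2{The control and the expansion of the solution.}
Let $\ell=\max m_q$ and $\lambda=\mu^{-1/(4\ell)}$. Choose $0\le\chi_q\in C_c^\infty(0,\tau)$ with $\int\chi_q^{m_q}=1$; the length $\tau$ is fixed below. For a letter $j$ of the word $q$, put $\alpha_j=(\mu^{2\ell}\lambda^{2m_q-2})^{1/m_q}$, and multiply this by $c_q(\varphi)$ if $j$ is the first letter. Then
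\begin{equation}\label{alpha}
|\alpha_j|\le C\mu^2\lambda^2\le C\mu,\qquad \prod_{j\in q}\alpha_j=c_q(\varphi)\mu^{2\ell}\lambda^{2m_q-2}.
\end{equation}
We use the control
\[
\eta_\varphi=2\re\sum_q\sum_{j\in q}\alpha_j\chi_q(t)e^{i\lambda\omega_jt}a_j.
\]

From now on, $I$ is a multi-index over the letters and their formal conjugates. The conjugate of the letter $j$ carries $\bar a_j$, $\bar\alpha_j$ and $-\omega_j$. We write $\alpha^I$ and $\omega_I$ for the corresponding product and sum. Put $U'(t)=e^{-\nu tA}U'$, which is an unforced solution, and $\DD=\p_t+\nu A+\BB(U'(t),\cdot)$. Consider
\[
u^a=U'(t)+\sum_{1\le|I|\le2\ell}\alpha^Ie^{i\lambda\omega_It}u_I,\qquad (i\lambda\omega_I+\DD)u_I=f_I,\quad u_I(0)=0.
\]
Here $f_I=\chi_qa_j$ when $I$ is a single letter $j$ of the word $q$, and similarly for its conjugate. For $|I|\ge2$ we set $f_I=-\sum_{I'+I''=I}B(u_{I'},u_{I''})$.

We claim that $u_I$ vanishes near $t=0$ and is bounded in $C^\infty([0,\tau]\times\T)$, uniformly in $\lambda\ge1$, $\nu\le1$ and $U'$. We also claim that
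\begin{equation}\label{asym}
u_I\sim\sum_{k\ge0}\frac{(-\DD)^kf_I}{(i\lambda\omega_I)^{k+1}}\quad\text{in }C^\infty\text{ as }\lambda\to\infty,\qquad\text{if }\omega_I\ne0.
\end{equation}
We argue by induction on $|I|$, so $f_I$ is bounded in $C^\infty$ and vanishes near $t=0$. If $\omega_I=0$, the linear energy estimates prove the claim. If $\omega_I\ne0$, subtract from $u_I$ the first $k$ terms of \eqref{asym}. The remainder has zero initial value and solves the same equation with a source $O(\lambda^{-k})$. The term $i\lambda\omega_I$ does not affect the energy estimates, so the $l$th time derivative of the remainder is $O(\lambda^{l-k})$ in every Sobolev norm. As $k$ is arbitrary, the claims follow.

The residual of $u^a$ in \eqref{evol} is thus $O(\mu^{2\ell+1})$ in $C^\infty$. By \eqref{stab}, for small $\mu$ the true solution is smooth on $[0,\tau]$, and $u-u^a=O(\mu^{2\ell+1})$ in $H^7$. In particular $|u(\tau)-U'|_7\le C\mu$, which gives the first estimate of the lemma.

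\step3{The final state.}
We sort the multi-indices into three classes.

\emph{The case $\omega_I\ne0$.} Near $t=\tau$ all the $\chi_q$ vanish, and there $u_I=O(\lambda^{-k})$ in $C^\infty$ for every $k$. This follows by induction from \eqref{asym}, since each product in $f_I$ has a factor with nonzero frequency. These terms are $o(\mu^{2\ell})$ at time $\tau$.

\emph{The case where every letter occurs in $I$ as often as its conjugate.} The operator $\DD$ commutes with translations in $x_3$, and the axial wave numbers cancel. So $u_I$ is independent of $x_3$, and it does not contribute to $u-\mathsf Mu$.

\emph{The remaining case.} By \eqref{generic}, $I$ contains a whole word or its conjugate. If it contains anything more, then \eqref{alpha} gives $|\alpha^I|\le C\mu^{2\ell+1}\lambda^{2\ell}=o(\mu^{2\ell})$.

It remains to treat the words themselves. For a nonempty proper subset $I$ of the word $q$, \eqref{asym} gives by induction
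\[
u_I=\lambda^{1-2|I|}\bigl(\chi_q^{|I|}n_I/(i\omega_I)+O(\lambda^{-1})\bigr).
\]
For the whole word we obtain $\DD u_I=\lambda^{2-2m_q}(\chi_q^{m_q}n_q+O(\lambda^{-1}))$. By Duhamel's formula,
\[
|\lambda^{2m_q-2}u_I(\tau)-n_q|_4\le C'\tau+O(\lambda^{-1}),
\]
where $C'$ depends only on $n_q$ and $R_0$.

Summing with \eqref{alpha}, we find
\[
|\mu^{-2\ell}(u(\tau)-\mathsf Mu(\tau))-\varphi|_4\le C''\tau+o(1)\qquad\text{as }\mu\to0,
\]
with $C''$ independent of $\tau$ and $\KK$. We fix $\tau$ so that $C''\tau\le\e_0/2$.\qed

\subsubsection{Proof of Lemma \ref{shadow}}
We may assume $\e\le1/4$. Apply Lemma~\ref{split}(ii) with the rate $\gamma_0$ of Lemma~\ref{ancient}, and fix the norm $\|\cdot\|_4$ by Lemma~\ref{split}(i) with $\kappa=\gamma/2$. We use two parameters $\e_1,\delta\in(0,1)$, which will be chosen independently of $\mu$.

\step1{A family of controls.}
Trigonometric polynomials are dense in $H^2$, and $P_+\mathsf M=0$. So there is a linear map $\zeta\mapsto\varphi_\zeta$ from $X_+$ to trigonometric polynomials, with $\mathsf M\varphi_\zeta=0$ and $P_+\varphi_\zeta=\zeta$. Let $Z=\{\zeta\in X_+\mid|\zeta|_+\le2\}$. Fix $\e_0\in(0,1)$ such that $|f|_4\le\e_0$ implies $|P_+f|_+\le1/4$.

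We apply the control of Lemma~\ref{streak}, then the control of Lemma~\ref{seed} for $\varphi_\zeta$, $\zeta\in Z$, and afterwards no force. Call the solution $u^\zeta$. Put
\[
\varrho(t)=\e_1e^{\gamma t},
\]
and shift time so that the second control ends at the time $t_0$ given by $\varrho(t_0)=\mu^{2\ell}$. We stop at time $0$. Since $|t_0|=O(\log(1/\mu))$, the total duration $c/\mu+\tau+|t_0|$ is at most $1/\mu$ for small $\mu$.

Let $\tilde u=a+\tilde we_3$, with $a_3=0$, be the unforced solution with $\tilde u(t_0)=\mathsf Mu^\zeta(t_0)$. It is independent of $x_3$. The field $a$ solves the planar equations with $|a(t_0)|_7\le C\mu$, so $|a|_7\le C\mu$ on $[t_0,0]$ by \eqref{stab}. The function $\tilde w$ is advected by $a$ and diffused. Hence it stays bounded in $H^7$, and $\p_t\tilde w=O(\mu)$ in $H^5$. Consequently, for small $\mu$,
\begin{equation}\label{mean}
|\tilde u-U|_5\le C\delta\quad\text{on }[t_0,0],
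\end{equation}
with $C$ independent of $\delta$ and $\e_1$.

For $(z,\zeta)\in Y\times Z$, the difference $d=u^\zeta-\tilde u-v^z$ satisfies
\begin{equation}\label{diff}
\dot d=\LL d-\nu Ad-\BB(b,d)-B(d,d)+f,
\end{equation}
where
\[
b=\tilde u-U+v^z,\qquad f=-\nu Av^z-\BB(\tilde u-U,v^z),\qquad |f|_4\le C(\nu+\delta)e^{\gamma_0t}.
\]

\step2{Only the unstable component can escape.}
Put
\[
N_+=|P_+d|_+,\qquad N_-=|(1-P_+)d|_-,\qquad N_4=\|d\|_4.
\]
Since $\gamma<\gamma_0$, we have $|v^z(t_0)|_4=o(\varrho(t_0))$ as $\mu\to0$. So for small $\mu$, Lemma~\ref{seed} gives
\begin{equation}\label{init}
|P_+d(t_0)/\varrho(t_0)-\zeta|_+\le\tfrac12,\qquad N_-(t_0)+N_4(t_0)\le M_0\varrho(t_0),
\end{equation}
with $M_0$ independent of $\e_1$, $\delta$ and $\mu$. Let $C_1$ be such that the term $C|d|$ in Lemma~\ref{split}(i) is at most $C_1(N_++N_-)$. Set
\[
M_1=M_0+1,\qquad M_2=M_0+1+2C_1(1+M_1)/\gamma.
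\]

Suppose that, for some $\delta_0>0$ and on some interval $[t_0,t_1]$,
\begin{equation}\label{small}
\nu+|b|_5+\varrho\le\delta_0,\qquad |f|_4\le\delta_0\varrho.
\end{equation}
Then, as long as $N_4\le M_2\varrho$, we have
\begin{equation}\label{cone}
\begin{aligned}
\dot N_+&\ge\gamma_+N_+-C\delta_0\varrho,\\
\dot N_-&\le\gamma_-N_-+C\delta_0\varrho,\\
\dot N_4&\le\tfrac\gamma2N_4+C_1(N_++N_-)+C\delta_0\varrho,
\end{aligned}
\end{equation}
with $C$ independent of $\delta_0$, $\e_1$, $\delta$ and $\mu$. Indeed, \eqref{diff} gives $|\dot d-\LL d|_2\le C\delta_0\varrho$. The first two inequalities then follow from Lemma~\ref{split}(ii), the second in integrated form by Duhamel's formula. The third follows from Lemma~\ref{split}(i), from \eqref{comm}, and from $(Ad,d)_4\ge0$.

We now fix $\delta_0$ so small that \eqref{init}, \eqref{cone} and Gronwall's inequality have the following consequences on $[t_0,t_1]$.
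\begin{itemize}
\item As long as $N_+\le\varrho$, we have $N_-<M_1\varrho$ and $N_4<M_2\varrho$. In particular $u^\zeta$ remains smooth.
\item At a first time where $N_+=\varrho$, the ratio $N_+/\varrho$ has positive derivative.
\end{itemize}

The remaining parameters are chosen in this order. First fix $t_1<0$ such that $|v^z(t)|_5\le\delta_0/4$ for all $t\le t_1$ and $z\in Y$. By \eqref{stab} with $m=3$, there is $\e_2>0$ with the following property: if $\nu\le\e_2$ and $|u(t_1)-U-v^z(t_1)|_3\le\e_2$, then the unforced solution $u$ exists up to time $0$, and
\begin{equation}\label{end}
|u(0)-U-v^z(0)|\le\e.
\end{equation}
Next fix $\e_1\le\delta_0/4$ so that $N_4\le M_2\e_1$ implies $|d|_3\le\e_2/2$. Finally take $\delta$, and then $\mu$, so small that $t_0<t_1$, that $\nu\le\e_2$, that \eqref{small} holds, and that \eqref{mean} gives $|\tilde u-U|_3\le\e_2/2$.

\step3{Choosing the parameters $z$ and $\zeta$.}
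Let $t_*(z,\zeta)$ be the first time in $[t_0,t_1]$ at which $N_+\ge\varrho$, and put $t_*=t_1$ if there is none. The crossing is transversal by Step 2, so $t_*$ is continuous on $Y\times Z$. Hence so is
\[
\Phi(z,\zeta)=P_+d(t_*)/\varrho(t_*).
\]
If $|\zeta|_+=2$, then \eqref{init} gives $t_*=t_0$ and $|\Phi-\zeta|_+\le1/2$.

On the compact set $\{\Phi=0\}$ we have $t_*=t_1$. There $u^\zeta$ is smooth up to time $0$ and satisfies \eqref{end}. On this set the function
\[
\Psi(z,\zeta)=P_Fu^\zeta(0)-z
\]
is continuous and satisfies $|\Psi|\le1/4+\e\le1/2$. By Tietze's theorem, we extend it continuously to $Y\times Z$ with the same bound.

Consider the homotopy
\[
(z,\zeta)\longmapsto\bigl(z+t(\Psi-\hat u),\ \zeta+t(\Phi-\zeta)\bigr),\qquad0\le t\le1.
\]
Its first component does not vanish when $|z|=2$, and its second does not vanish when $|\zeta|_+=2$. By the invariance of the Brouwer degree, it has a zero $(z,\zeta)$ for $t=1$. At this point $\Phi=0$ and $z+\Psi=\hat u$. The state $u^*=u^\zeta(0)$ therefore satisfies $P_Fu^*=\hat u$ and \eqref{end}.\qed

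\section{Final remarks}\label{S4}

Theorem~\ref{main} allows us to fix the bound on the force before choosing the target.

\begin{cor}\label{weak}
Let $\delta,\e>0$, $s>1$ and $\hat u\in H$. There is $\mu_0>0$ with the following properties.
\begin{enumerate}
\item If $\nu\ge0$ and $\nu+1/T\le\mu_0$, then some control on $(0,T)$ with $|\eta|\le\delta$ steers $0$ to a state with $|u(T)-\hat u|_{-s}<\e$.
\item If $0<\nu<\mu_0$ and $R>0$, then there are a time $T$ and a single control with $|\eta|\le\delta$ such that $|u(T)-\hat u|_{-s}<\e$ for every Leray--Hopf solution of \eqref{evol} with $u(0)\in H$ and $|u(0)|\le R$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), apply Theorem~\ref{main} to a nonzero trigonometric polynomial close to $\hat u$.

For (2), take a control given by (1). By \eqref{stab}, it also works for all initial states in a neighbourhood of $0$ in $H^3$. Here Leray--Hopf solutions are understood to satisfy the strong energy inequality. Without forcing, those of zero mean on $\T$ become smooth and tend to $0$ in $H^3$, uniformly for $|u(0)|\le R$; see \cite{RRS}. It suffices to start the control after a long enough pause and to use weak--strong uniqueness.
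\end{proof}

Targets with nonzero flux require one more forced mode, the constant field $e_3$. Indeed, if $(u,\eta)$ is a solution, then $u(t,x-X(t)e_3)+\dot X(t)e_3$ is a solution with the force $\eta(t,x-X(t)e_3)+\ddot X(t)e_3$, and $E$ is invariant under axial translations. Taking $\dot X(0)=X(T)=0$ and $\dot X(T)=c$ adds $ce_3$ to the final state, at an extra amplitude of order $|c|/T$.

The constant in Theorem~\ref{main} is not explicit, and we have not tried to minimise the number of forced modes. The restriction $s>1$ enters only in Lemma~\ref{ancient}: a shear flow of amplitude $\Lambda$ and frequency $N$ produces there a large-scale velocity slightly smaller than $\Lambda/N$, while its own norm in $H^{-s}$ is of order $\Lambda N^{-s}$.

We do not know whether Corollary~\ref{weak} holds for $s\le1$, and in particular in $H$. In $H^3$ the question is tied to the regularity problem. By time reversal, a positive answer for $\nu=0$ would give smooth Euler solutions, starting near any datum, that exist for arbitrarily long times under arbitrarily small forces.

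\end{document}
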